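# The Price of Achieving Vertical Equity Without a Central Planner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome constraints promise each player a minimum share of total utility. Known bounds on their price presume a planner who sees the whole utility set. We determine what the price becomes when nobody does. Utilities add up over teams or periods, each with its own compact, convex, monotonic utility set. Only each player's overall maximum achievable utility is known, and surplus utility may be discarded. Let $R$ be the worst-case ratio of efficient to fair utility for a fully informed planner, and let $\omega_{\max}$ be the largest required share. We give an explicit rule, applied by each team without communication, whose ratio is at most $R+2\sqrt{\omega_{\max}R}$. When only one player has a required share, a second rule attains $R$ exactly. Coordination matters more when performance is compared with the fair optimum of each instance. For every priority vector, we determine that loss up to absolute constants, both for isolated teams and for teams that decide in sequence.

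**Keywords:** vertical equity • price of fairness • outcome constraints • decision rules • decentralization

## 1. Introduction

A donor may require that half of a health program's clients be young or poor. Breugem and Van Wassenhove (2022), henceforth BVW, bound the loss of volume that such outcome constraints cause. Their bounds need only a few high-level parameters. The allocation behind the bounds, however, optimizes over everything the organization could do during the year.

In the field, that optimization is often unavailable. Teams know their own sites, and January's visits take place before anyone knows what October will offer. Passing the donor's percentage down to each team can fail completely, because some teams have no access to the target group. BVW leave open how simple decision rules can deliver vertical equity, and how incomplete data affect its price.

We study both questions for an organization made of units (teams, regions, or periods) with arbitrary compact, convex, monotonic utility sets. Utilities add across units, and each player's overall maximum achievable utility is known. An outcome is credited with the largest part of it that meets the constraints, so surplus is neither rewarded nor penalized. We make two contributions.

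First, we show that *the worst-case price can be almost attained without coordination*. For any priorities, an explicit local rule comes within a factor $1+2\sqrt{\omega_{\max}/R}$ of the planner's worst-case ratio $R$ (Theorem 1). This factor tends to one as individual shares become small or as $R$ becomes large. With a single prioritized player, there is no gap at all (Theorem 2). The choice of rule matters. For $n$ symmetric players with shares $1/n$, the planner's ratio is about $n/4+1/2$ and ours is $n/4+1$. Fixed earmarks and point systems have ratio at least $n-1$.

Second, we determine what coordination is worth on individual instances (Theorem 3). For every priority vector, one explicit index gives the order of the loss for isolated units. A second index gives it for units that decide in sequence, along with the effect of forecast errors.

Section 2 reviews the literature, and Section 3 sets up the model. Section 4 states the results, which Sections 5 and 6 illustrate. Section 7 concludes. Proofs are in the appendix.

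## 2. Related Work

The price of fairness originates with Bertsimas et al. (2011, 2012) and Caragiannis et al. (2012). BVW introduce it for asymmetric outcome constraints. Cao et al. (2023) give tight bounds for proportional and max-min fairness with unequal maximum utilities, and Celine et al. (2026) treat cake cutting with entitlements. In all of this work, the fair allocation is chosen with full information.

Myerson (1981) studies how social choice depends on whether problems are solved separately or jointly. Bertsimas et al. (2013) calibrate a point system to outcome constraints using historical data. Cohen and Panigrahi (2023) obtain near-optimal online allocations from learned weights. Those weights encode the solution of the instance, whereas our rules use only maximum achievable utilities.

The closest precursor of our first contribution is Gkatzelis et al. (2021). They allocate divisible goods online, with normalized values, subject to proportionality. For two agents, they guarantee 89.4% of optimal welfare with a nonadaptive rule and 91.6% with an adaptive one, against an upper bound of 93.3%. For many agents, they match the order of the offline price. Our Cauchy–Schwarz step is related to their analysis of proportional allocation. Theorems 1 and 2 concern outcome constraints and general convex sets, and match the centralized ratio to leading order or exactly.

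Our second contribution builds on online max-min allocation of divisible goods with equal weights and equal, known total values. Banerjee et al. (2022) and Barman et al. (2022) show that the competitive ratio is roughly $\sqrt n$, and Huang et al. (2025) prove an upper bound of $O(\sqrt{n\log n})$. We borrow four ideas from these papers: setting resources aside, being greedy for a logarithmic objective, rescuing a few endangered players, and hiding a small set of players in lower bounds. We add a characterization for every priority vector and every vector of maximum utilities, over general convex sets and with forecast errors.

## 3. Problem Formulation and Definitions

### 3.1. Decentralized Resource Allocation

There are $n\ge2$ players. We write $|u|=\sum_i u_i$, $u(A)=\sum_{i\in A}u_i$, and $x^+=\max\{x,0\}$. The $i$th unit vector is $e_i$.

**Assumption 1.** *Every utility set $V\subseteq\mathbb R^n_+$ is nonempty, compact, convex, and monotonic (if $u\in V$ and $0\le u'\le u$, then $u'\in V$).*

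Define $v_i(V)=\max_{u\in V}u_i$ and $\mathrm{SYSTEM}(V)=\max_{u\in V}|u|$. An *instance* is a finite list of utility sets $U_1,\dots,U_T$, one per unit. The organization's utility set is $U=U_1+\dots+U_T$. Both $v_i$ and SYSTEM add across units. Player $i$'s maximum achievable utility is $\bar u_i=v_i(U)>0$. We assume nothing about the number, size, or similarity of the units.

### 3.2. Outcome Constraints

A priority vector $\omega\ge0$, with $\sigma=|\omega|\in(0,1]$, imposes $u_i\ge\omega_i|u|$ for all $i$. Player $i$ is *prioritized* if $\omega_i>0$. The *compliant volume* of an outcome $y$ is

$$\mathrm{VAL}(y)=\min\Big\{|y|,\ \min_{i:\,\omega_i>0}\frac{y_i}{\omega_i}\Big\}.$$

This is the largest total of a vector $u\le y$ that meets the constraints. Indeed, for $\phi=\mathrm{VAL}(y)$, some $u$ between $\phi\omega$ and $y$ has total $\phi$, and no larger total is possible. The fair optimum of BVW is therefore $\mathrm{FAIR}(U)=\max_{y\in U}\mathrm{VAL}(y)$.

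Crediting $y$ with $\mathrm{VAL}(y)$ means that surplus is either discarded or accepted as a Pareto improvement. BVW allow both readings (their Sections 3.1 and 3.3). Our guarantees do not cover settings in which overserving a player is forbidden and cannot be undone.

### 3.3. Decision Rules

A *local rule* selects $y^t\in U_t$ using only $U_t$, $\omega$, and $\bar u$. A *sequential rule* may also use $U_1,\dots,U_{t-1}$. The outcome is $y=\sum_t y^t$. Because the sets are convex and VAL is concave, a randomized rule can be replaced by its mean.

The *ratio* of a rule is the supremum of $\mathrm{SYSTEM}(U)/\mathrm{VAL}(y)$ over instances with the given $\bar u$. Let $R^{\rm loc}$ be the infimum of this ratio over local rules. The planner's counterpart is

$$R^{\rm cen}=\sup_U\frac{\mathrm{SYSTEM}(U)}{\mathrm{FAIR}(U)}\le R^{\rm loc}.$$

A ratio $R$ corresponds to a price of fairness $1-1/R$.

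## 4. The Price of Decentralized Outcome Constraints

### 4.1. Bound for Arbitrary Priorities

Put $a_i=\omega_i/\bar u_i$ and

$$P=\max_{q\in[0,1]^n}\Big(\sum_i q_ia_i\Big)\Big(\sum_i(1-q_i)\bar u_i\Big).\tag{1}$$

Let $X$ and $Y$ be the two factors at a maximizer; both are positive. Headquarters computes

$$\rho=\frac XY,\qquad w_i=\max\Big\{\bar u_i,\frac{a_i}{\rho}\Big\},\qquad W=\sum_iw_i,\qquad \tau=W\max_i\frac{\omega_i}{w_i},$$

and sets $R^*=1-\sigma+P+\tau$.

**The adjusted-target rule.** A unit with set $V$ finds an efficient allocation $x\in V$, its maxima $v_i=v_i(V)$, and its *reach* $r_i=v_i/\bar u_i$. It computes the targets

$$L_i=\omega_i\Big(|x|+\sum_jw_j(r_i-r_j)\Big).\tag{2}$$

It then selects $p_0x+\sum_ip_iv_ie_i$, or any feasible improvement, where

$$p_0=\frac{1-\sigma+\tau}{R^*},\qquad p_i=\frac{(L_i-\tau x_i)^+}{R^*v_i}\quad(p_i=0\text{ if }v_i=0).\tag{3}$$

A unit thus owes more to the players it reaches comparatively well. The adjustments in (2) cancel across the organization. The substance of the next theorem is that the fractions (3) always sum to at most one, although $R^*$ is nearly the planner's own ratio.

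**Theorem 1.** *Under Assumption 1, for every priority vector $\omega$ and every known $\bar u>0$, the adjusted-target rule is feasible and has ratio at most $R^*$. Moreover,*

$$1-\sigma+P\ \le\ R^{\rm cen}\ \le\ R^{\rm loc}\ \le\ 1-\sigma+P+\tau,$$

*and*

$$R^{\rm loc}-R^{\rm cen}\ \le\ \tau\ \le\ \min\Big\{2\sqrt{\omega_{\max}R^{\rm cen}},\ \ 2\sigma\,\frac{\max_i\bar u_i}{\min_i\bar u_i}\Big\}.$$

With equal maximum utilities, the two ratios differ by at most two, however many players there are. The rule also tolerates inaccurate data.

**Corollary 1.** *Suppose only that $\hat u\le\bar u\le E\hat u$ for known $\hat u>0$ and $E\ge1$. Compute $P$ and $\tau$ from $\hat u$. Under Assumption 1, some local rule has ratio at most $1-\sigma+E^2P+E\tau$.*

To assess sharpness, take $\omega_i=1/n$ and $\bar u_i=1$ for all $i$. In this case $R^{\rm cen}=(n+1)^2/(4n)$ (Bertsimas et al. 2011; BVW, Theorem 1 and its tightness).

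We compare with two familiar local rules. *Cascading* imposes the outcome constraints on every unit. A *point system* draws weights $\gamma\in\mathbb R^n_+\setminus\{0\}$ from a fixed distribution and maximizes $\gamma\cdot u$. Point systems include earmarking fixed fractions of effort for individual players and for efficiency.

**Proposition 1.** *Let $\omega_i=1/n$ and $\bar u_i=1$ for all $i$. Then*

$$\frac n4+1-\frac5{4n}\le R^{\rm loc}\le\frac n4+1.$$

*Every point system has ratio at least $n-1$, and cascading has infinite ratio.*

Here $R^{\rm loc}-R^{\rm cen}$ tends to $1/2$, while $2\sqrt{\omega_{\max}R^{\rm cen}}$ tends to $1$. Some gap is therefore unavoidable, and the coefficient 2 on the square root in Theorem 1 cannot be lowered below 1.

### 4.2. Special Case of One Prioritized Player

Many donors set a single target, such as a share of high-impact clients. That share may be large, in which case Theorem 1 is loose. A different rule closes the gap.

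Let $\omega=\sigma e_1$ and $b=\sum_{j\ge2}\bar u_j/\bar u_1$. Define

$$f(\zeta)=(\sigma+(1-\sigma)\zeta)(1+b-b\zeta),\qquad R=\max_{0\le\zeta\le\min\{1,1/b\}}f(\zeta).$$

Set $\lambda=1$ if $R=\max_{[0,1]}f$, and $\lambda=\sigma b/(R-R/b)$ otherwise. A unit computes $s=\mathrm{SYSTEM}(V)$ and $\Delta=v_1-\frac1b\sum_{j\ge2}v_j$.

**Theorem 2.** *Under Assumption 1, if $\omega=\sigma e_1$ and $\bar u$ is known, then $R^{\rm loc}=R^{\rm cen}=R$. Every utility set $V$ contains an allocation $u$ with*

$$Ru_1\ge\sigma s+\lambda(R-\sigma)\Delta,\qquad R|u|\ge s+\lambda(R-1)\Delta,\tag{4}$$

*and every rule that selects such allocations has ratio $R$.*

### 4.3. Bounds Relative to the Fair Optimum

A planner pays the worst-case price only on bad instances, whereas a rule may also pay it on easy ones. We therefore consider the supremum of $\mathrm{FAIR}(U)/\mathrm{VAL}(y)$ over instances. Let $C^{\rm loc}$ and $C^{\rm seq}$ be its infima over local and sequential rules.

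In this subsection, rules know a forecast $\hat u>0$ in place of $\bar u$. Put $\Phi=\mathrm{VAL}(\hat u)$. For an error level $\varepsilon\in[0,1]$, instances satisfy

$$\hat u\le\bar u\le\hat u+\varepsilon\Phi\omega.\tag{5}$$

Define $\alpha_i=\Phi\omega_i/\hat u_i\le1$. This is the fraction of player $i$'s forecast potential that she needs at volume $\Phi$. Number the prioritized players so that $\alpha_1\ge\dots\ge\alpha_m>0$, and set

$$H_i=\sum_{j=i}^m\alpha_j,\qquad H=H_1,\qquad \kappa=\min\Big\{c\ge1:\ \sum_{i=1}^m\Big(\ln\frac{H_i}{c}\Big)^+\le c^2\Big\}.$$

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, under Assumption 1 and (5), the following hold for every $\omega$ and $\hat u$.*

1. *If $\varepsilon=0$, then $\max\{1,H/4\}\le C^{\rm loc}\le H+1$.*
2. *For all $\varepsilon\in[0,1]$, we have $c_0(\kappa+\varepsilon H)\le C^{\rm seq}\le160(\kappa+\varepsilon H)$. The upper bound needs only a ledger of two numbers per prioritized player.*

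The value of a ledger depends on how asymmetric the priorities are. Take exact and equal maximum utilities, $\sigma=1$, and $\omega_i\propto i^{-\nu}$ for a fixed $\nu\in[0,1)$. Then $H=\Theta(n^{1-\nu})$, and half of the $H_i$ have this order. For $\nu<1/2$, it follows that $\kappa=\Theta(\sqrt{n\log n})$, a polynomial improvement. For $\nu\ge1/2$, we get $\kappa=\Theta(H)$, so the ledger gains at most a constant factor.

### 4.4. Managerial Summary

An organization that needs a guarantee against the worst case can decentralize at little cost if individual shares are small, and at no cost if there is a single target. It should estimate each group's maximum achievable utility and adjust each team's target for its reach.

Coordination serves to exploit instances in which equity happens to be cheap. A ledger reduces the loss on such instances from order $\max\{1,H\}$ to order $\kappa$. This full benefit survives exactly when the forecast error is $O(\kappa/H)$.

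## 5. An Application in Health Delivery

Suppose that high-impact and other clients have equal maximum volumes, and that a donor requires a high-impact share $\sigma$. Table 1 compares the bound of BVW (their Corollary 1) with Theorem 2.

**Table 1.** Guaranteed price of fairness with two client groups.

| Required share | BVW bound, central planner | Local rule (4) |
|---|---|---|
| 30% | 23.1% | 3.1% |
| 50% | 33.3% | 11.1% |
| 70% | 41.2% | 28.6% |

No planner can guarantee a lower price than the last column. For $\sigma=1/2$, each team must serve at least $(4s+5\Delta)/9$ high-impact clients and $(8s+\Delta)/9$ clients in total. Consider a team whose time yields either 45 high-impact clients or 90 others. It is asked for 15 high-impact clients out of 75, a local share of only 20%. Teams with better reach are certain to make up the difference.

## 6. An Application in Vaccine Allocation

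BVW consider the age groups 65–74, 75–84, and 85+, with maximum utilities proportional to 1,300, 3,200, and 8,700. Shares among prioritized groups are proportional to these numbers and sum to one. Prioritizing the oldest three, two, or one of the groups gives centralized bounds of 75.0%, 68.2%, and 53.5%.

Now let any number of regions allocate their own doses without communicating. Theorem 1 guarantees prices of at most 62.1% and 58.6% in the first two cases, and Theorem 2 guarantees 34.1% in the third.

Theorem 1 is less useful when there are few players and large shares. In the instance with only the two oldest groups, both prioritized, it gives 54.4%, against their centralized bound of 46.4%.

## 7. Conclusion

With convex utility sets, disposable surplus, and known maximum utilities, the high-level parameters that bound the price of vertical equity also tell each team what to do. The resulting rules match the planner's worst-case guarantee exactly for one target, and asymptotically as shares become small.

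Three questions remain. We have not determined $R^{\rm loc}$ exactly for several large shares. The constants in Theorem 3 are not optimized. Finally, settings that forbid overserving a player need a separate analysis.

## Appendix. Mathematical Proofs

A *good with values $v$* is the utility set $\{u\ge0: u_i\le p_iv_i\text{ for some }p\ge0\text{ with }|p|\le1\}$. We call $p_i=u_i/v_i$ the share of player $i$, taking it to be zero if $v_i=0$. A good is *private* if only one player values it.

### A.1. Proof of Theorem 1 and Corollary 1

**The parameters.** At a maximizer $q$ of (1), the partial derivative in $q_i$ is $Y(a_i-\rho\bar u_i)$. Hence $q_i>0$ implies $a_i\ge\rho\bar u_i$, and $q_i<1$ implies $a_i\le\rho\bar u_i$. It follows that $w_i=q_ia_i/\rho+(1-q_i)\bar u_i$, so

$$W=X/\rho+Y=2Y,\qquad \rho W^2/4=P.\tag{A.1}$$

A maximum is at least a geometric mean, so $w_i\ge\sqrt{\omega_i/\rho}$. Thus $\tau\le W\sqrt{\rho\omega_{\max}}=2\sqrt{\omega_{\max}P}$. Also $\omega_i/w_i\le\rho\bar u_i$, so $\tau\le2X\max_i\bar u_i$, where $X\le\sigma/\min_i\bar u_i$. The stated bounds on $\tau$ follow once we show $P\le R^{\rm cen}$ below.

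**Feasibility.** Fix a unit. Put $\theta_i=x_i/v_i\in[0,1]$, with $\theta_i=0$ if $v_i=0$. Define

$$d=\sum_jw_jr_j-|x|=\sum_jr_j(w_j-\theta_j\bar u_j).$$

Every term of the last sum is nonnegative, and $L_i=\omega_i(Wr_i-d)$. Let $A=\{i\ge1:p_i>0\}$. For $i\in A$, we have $r_i>0$ and

$$R^*p_i=a_iW-\tau\theta_i-d\,a_i/r_i.$$

Set $\beta_i=a_i-\theta_i\omega_i/w_i\in[0,a_i]$. The definition of $\tau$ gives $a_iW-\tau\theta_i\le W\beta_i$. Because $\rho w_i\ge a_i\ge\beta_i$,

$$a_i(w_i-\theta_i\bar u_i)=w_i\beta_i\ge\beta_i^2/\rho.$$

By the Cauchy–Schwarz inequality,

$$d\sum_{i\in A}\frac{a_i}{r_i}\ge\Big(\sum_{i\in A}\sqrt{a_i(w_i-\theta_i\bar u_i)}\Big)^2\ge\frac{\beta(A)^2}{\rho}.$$

Combining these estimates with (A.1),

$$R^*\sum_{i\in A}p_i\le W\beta(A)-\frac{\beta(A)^2}{\rho}\le\frac{\rho W^2}{4}=P.\tag{A.2}$$

Therefore $p_0+\sum_{i\ge1}p_i\le1$. The set $V$ is convex and contains $0$, $x$, and each $v_ie_i$, so the rule is feasible.

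**The guarantee.** By (3), the allocation $u$ chosen by a unit satisfies $R^*u_i\ge(1-\sigma)x_i+L_i$. This also holds if $v_i=0$, since then $x_i=0$ and $L_i=-\omega_id\le0$.

Let $S=\mathrm{SYSTEM}(U)$. Across units, each reach sums to one and $|x|$ sums to $S$. Hence the targets $L_i$ sum to $\omega_iS$. We obtain $R^*y_i\ge\omega_iS$ and $R^*|y|\ge(1-\sigma)S+\sigma S$. Thus $\mathrm{VAL}(y)\ge S/R^*$.

**The lower bound.** For a set $A$ of players, let $U_A$ be the monotonic convex hull of the points $\bar u_ie_i$, $i=1,\dots,n$, and the point $\sum_{j\notin A}\bar u_je_j$. Its maxima are $\bar u$, and its efficient volume is $S=\max\{\bar u(A^c),\max_i\bar u_i\}$.

Put $g_i=1/\bar u_i$ on $A$ and $g_i=1/S$ elsewhere. Then $g_i\ge1/S$ for all $i$, and $g\cdot u\le1$ on $U_A$. If $u\in U_A$ meets the constraints and has total $\phi$, then

$$1\ge\frac\phi S+\sum_{i\in A}\Big(\frac1{\bar u_i}-\frac1S\Big)\omega_i\phi.$$

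It follows that $R^{\rm cen}\ge1-\omega(A)+a(A)\bar u(A^c)$. Now include each $i$ in $A$ independently with probability $q_i$. Taking expectations and using $a_i\bar u_i=\omega_i$,

$$R^{\rm cen}\ge1+P-\sum_i\omega_iq_i(2-q_i)\ge1-\sigma+P.$$

**Corollary 1.** Compute all parameters and reaches from $\hat u$. Use the targets $L_i=\omega_i(EWr_i-d)$. In (3), replace $\tau$ by $E\tau$ and $R^*$ by $1-\sigma+E^2P+E\tau$. The bound in (A.2) becomes $EW\beta(A)-\beta(A)^2/\rho\le E^2P$, so the rule is feasible. Each reach now sums to a number in $[1,E]$, so the targets $L_i$ sum to at least $\omega_iS$. The guarantee follows as before. ∎

### A.2. Proof of Proposition 1

Here $P=n/4$, $\rho=1/n$, $w_i=1$, and $\tau=1$. Theorem 1 gives the upper bound.

For the lower bound, fix a local rule with finite ratio $R$. Let $k=\lfloor n/2\rfloor$ and $h=n-k$. For each pair $(j,B)$ with $|B|=k$ and $j\notin B$, consider the good worth $h/M$ to $j$ and $1/M$ to each member of $B$. Choose the integer $M$ so that all multiplicities below are integers.

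Let $\pi_i$ be player $i$'s average share over pairs with $i\in B$. Let $\pi'_j$ be player $j$'s average share over pairs with first entry $j$. Averaging over all pairs gives

$$\frac kn\sum_i\pi_i+\frac1n\sum_j\pi'_j\le1.\tag{A.3}$$

Fix $i$ and take $M$ goods, spread evenly over the pairs with $i\in B$. Player $i$ has total value one, and every other player has $(h+k-1)/(n-1)=1$. The efficient volume is $h$, and player $i$ receives $\pi_i$. Hence $nR\pi_i\ge h$.

Fix $j$ and take $M/h$ goods, spread evenly over the pairs with first entry $j$. Add private goods that raise the other players' totals to one. The efficient volume is $n-k/h\ge n-1$, and player $j$ receives $\pi'_j$. Hence $nR\pi'_j\ge n-1$.

Substituting in (A.3) gives $nR\ge kh+n-1\ge(n^2-1)/4+n-1$, which is the lower bound.

For a point system, the events $\gamma_j>\sum_{i\ne j}\gamma_i$ are disjoint. Choose $j$ whose event has probability at most $1/n$. For $\delta\in(0,1)$, take one unit whose set is the monotonic convex hull of $e_j$ and $\delta e_j+\sum_{i\ne j}e_i$. Outside that event, the second point has a strictly higher score, so every maximizer gives $j$ at most $\delta$. Thus $\mathrm{VAL}(y)\le1+n\delta$, while the efficient volume exceeds $n-1$. Let $\delta\to0$.

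For cascading, take one private good per player. Every unit must select zero. ∎

### A.3. Proof of Theorem 2

Scale so that $\bar u_1=1$, and write $A(\zeta)=\sigma+(1-\sigma)\zeta\le1$. Evaluating $f$ at $\min\{1,1/b\}$ shows that $R\ge1$.

**The lower bound.** For $0\le\zeta\le\min\{1,1/b\}$, consider

$$U=\Big\{0\le u\le\bar u:\ u_1+\zeta\sum_{j\ge2}u_j\le1\Big\}.$$

Its maxima are $\bar u$, and its efficient volume is at least $1+b-b\zeta$. An allocation that meets the constraint and has total $\phi$ satisfies $A(\zeta)\phi\le1$. Hence $R^{\rm cen}\ge f(\zeta)$.

**The upper bound.** Across units, $\Delta$ sums to zero and $s$ sums to $\mathrm{SYSTEM}(U)$. Summing (4) therefore gives ratio at most $R$. It remains to show that (4) is feasible.

Apply the separating hyperplane theorem to $\{(u_1,|u|):u\in V\}-\mathbb R^2_+$, with weights $(1-\zeta,\zeta)$. It suffices to prove, for all $\zeta\in[0,1]$, that

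$$As+B\Delta\le Rh,\tag{A.4}$$

where $A=A(\zeta)$, $B=\lambda(R-A)\ge0$, and $h=\max_{u\in V}\big(u_1+\zeta\sum_{j\ge2}u_j\big)$. By continuity, we may assume $0<\zeta<1$. With $v_0=\sum_{j\ge2}v_j$, we have

$$v_1\le h\le s,\qquad \zeta s\le h,\qquad s\le h+(1-\zeta)v_0.\tag{A.5}$$

*Case 1: $R=\max_{[0,1]}f$.* Then $A+B=R$, and (A.5) gives

$$As+B\Delta\le Rh+v_0\Big(A(1-\zeta)-\frac Bb\Big)=Rh+\frac{v_0}{b}\big(f(\zeta)-R\big)\le Rh.$$

*Case 2: $R<\max_{[0,1]}f$.* Then $b>1$. Since $f$ is concave, $f'(1/b)>0$ and

$$R=f(1/b)=bA(1/b)=\sigma b+1-\sigma.$$

The inequality $f'(1/b)>0$ reads $A(1/b)<1-\sigma$. Hence $\lambda\le1$, and so $A+B\le R$. Moreover, $B$ is nonincreasing in $\zeta$ and equals $\sigma b$ at $\zeta=1/b$.

Put $\eta=s-h$. By (A.5), $0\le\eta\le h(1-\zeta)/\zeta$ and $v_0\ge\eta/(1-\zeta)$. Therefore

$$As+B\Delta\le(A+B)h+\eta\Big(A-\frac{B}{b(1-\zeta)}\Big).$$

The right side is affine in $\eta$, and at $\eta=0$ it is at most $Rh$. Using $A-R\zeta=\sigma(1-b\zeta)$, its value at the other endpoint is

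$$Rh-\frac{h}{b\zeta}(1-b\zeta)(B-\sigma b).$$

This is at most $Rh$, because the last two factors never have opposite signs. This proves (A.4). ∎

### A.4. Proof of Theorem 3

**Part 1.** Let each unit put weight $1/(1+H)$ on an efficient allocation and weight $\alpha_i/(1+H)$ on $v_ie_i$. Then

$$(1+H)\,\mathrm{VAL}(y)\ge\min\{\mathrm{SYSTEM}(U),\Phi\}\ge\mathrm{FAIR}(U).$$

Conversely, fix a local rule. For each set $B$ of players, consider the good worth $2^{1-n}\bar u_j$ to each $j\in B$, and let $p_i(B)$ be the shares chosen. All these shares sum to at most $2^n$. Hence some prioritized $i$ has $\sum_{B\ni i}p_i(B)\le2^n\alpha_i/H$.

Take the goods with $B\ni i$, and add a private good worth $\bar u_j/2$ for each $j\ne i$. The maxima are $\bar u$, and $\bar u/2\in U$, so $\mathrm{FAIR}(U)\ge\Phi/2$. But $y_i\le2\omega_i\Phi/H$. Thus $C^{\rm loc}\ge H/4$.

**Part 2: conventions.** From now on, measure the utility of prioritized player $i$ in multiples of $\omega_i\Phi$. By (5), her maximum lies in $[1/\alpha_i,\,1/\alpha_i+\varepsilon]$. Efficiency and volume still refer to the original scale.

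**Part 2: upper bound.** Since $\bar u\le2\hat u$, we have $\mathrm{FAIR}(U)\le2\Phi$. Put $\phi=\min\{1,\mathrm{FAIR}(U)/\Phi\}$, so that $\phi\Phi\ge\mathrm{FAIR}(U)/2$. Fix allocations $u^t\in U_t$ that together give every prioritized player at least $\phi$.

Let $g_i=\kappa/\max\{H_i,\kappa\}^2$. Since $\alpha_i=H_i-H_{i+1}$, with $H_{m+1}=0$,

$$\sum_i\alpha_ig_i\le\int_0^\infty\frac{\kappa\,dx}{\max\{x,\kappa\}^2}=2.$$

The ledger holds a score $z_i^t$, starting from $z_i^0=g_i$, and a forecast remainder $\ell_i^t=1/\alpha_i-\sum_{t'\le t}v_i(U_{t'})$. Define $\Psi(z)=\sum_{i\le m}\ln\min\{z_i,1/\kappa\}$. Unit $t$ selects the average of four feasible allocations:

- (a) an efficient allocation;
- (b) the allocation with weight $\alpha_i(g_i+1/H)/3$ on each $v_i(U_t)e_i$;
- (c) a maximizer $x^t$ of $\Psi(z^{t-1}+x)$ over $x\in U_t$, after which $z^t=z^{t-1}+x^t$;
- (d) the allocation with weight $1/k$ on $v_i(U_t)e_i$ for the $k=\lceil4\kappa\rceil$ prioritized players with the smallest index $\max\{4\ell_i^t,\kappa z_i^t\}$, or for all of them if $m<k$.

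Component (b) gives player $i$ at least $(g_i+1/H)/3$ in total. If $\phi\le4\varepsilon$, this is at least $\phi/(12\varepsilon H)$. Suppose instead that $\phi>4\varepsilon$.

For $\eta>0$, the point $(x^t+\eta u^t)/(1+\eta)$ lies in $U_t$. Optimality of $x^t$ and concavity of $\Psi$ give

$$(1+\eta)\Psi(z^t)\ge\Psi(z^t+\eta u^t)+\eta\Psi(z^{t-1}).$$

Rearrange, divide by $\eta$, let $\eta\to0$, and sum over $t$. This yields

$$\sum_t\ \sum_{i:\,z_i^t<1/\kappa}\frac{u_i^t}{z_i^t}\le\Psi(z^T)-\Psi(z^0)\le\sum_i\ln\frac1{\kappa g_i}\le2\kappa^2.\tag{A.6}$$

Call player $i$ *critical at $t$* if her index is below $\phi$. Her true remainder is then below $\phi/4+\varepsilon<\phi/2$, so $\sum_{t'\le t}u_i^{t'}>\phi/2$. All her scores up to $t$ are below $\phi/\kappa\le1/\kappa$. She therefore contributes more than $\kappa/2$ to (A.6). Hence at most $4\kappa$ players are critical at any $t$, and (d) serves all of them.

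If $z_i^T\ge\phi/\kappa$, components (b) and (c) together give player $i$ at least $z_i^T/3\ge\phi/(3\kappa)$. Otherwise, she is critical whenever $\ell_i^t<\phi/4$. Because $\ell_i^0\ge1$ and $\ell_i^T\le0$, those units have total value at least $\phi/4$ to her. Component (d) then gives her at least $\phi/(4k)\ge\phi/(20\kappa)$.

After averaging, every prioritized player receives at least $\phi/(80(\kappa+\varepsilon H))$. By (a), the volume is at least $\mathrm{SYSTEM}(U)/4$. The upper bound follows.

**Part 2: lower bounds.** Split the prioritized players by the parity of their number, and let $I$ be the class with the smaller total $\hat u$. Every player outside $I$ gets her entire forecast maximum as a private good. These goods supply volume at least $|\hat u|/2\ge\Phi/2$. We therefore have the following test.

> (∗) If a planner can give all of $I$ at least $\phi\le1$, while the rule gives some member of $I$ at most $\psi$, then $\mathrm{FAIR}(U)/\mathrm{VAL}(y)\ge\phi/(2\psi)$.

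Since the $\alpha_i$ are nonincreasing, $\alpha(I)\ge(H-1)/2$, and

$$\sum_{j\in I,\ j\ge i}\alpha_j\ge H_i/2\qquad\text{for }i\in I.\tag{A.7}$$

Fix a sequential rule. It is deterministic, so we may construct the instance in response to its choices.

*The term $\varepsilon H$.* We may assume $H>1$. Present a good worth $1/\alpha_i$ to each $i\in I$. Some $j\in I$ gains at most $1/\alpha(I)$. Then give every other member of $I$ a private good worth $\varepsilon$. By (∗), $C^{\rm seq}\ge\varepsilon(H-1)/4$. As $C^{\rm seq}\ge1$, it now suffices to prove a bound of order $\kappa$ when $\kappa$ exceeds a sufficiently large absolute constant.

*Choosing the scales.* For $\kappa>1$, continuity gives $\sum_i(\ln(H_i/\kappa))^+=\kappa^2$. At most $\kappa^2$ players have $H_i\ge3\kappa$, so $H\le\kappa^2+3\kappa$. For $l\ge0$, let $M_l$ count the players $i\in I$ with $H_i\ge2^l\kappa$. The logarithmic terms are nonincreasing in $i$, so for large $\kappa$,

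$$\sum_lM_l\ge\sum_{i\in I}\Big(\ln\frac{H_i}\kappa\Big)^+\ge\frac{\kappa^2-\ln(\kappa+3)}2\ge\frac{\kappa^2}3.$$

Now put $k=\lceil\kappa\rceil$. Let $\Lambda$ be the largest $l$ with $M_l\ge8\cdot2^lk$, or $-1$ if there is none. At most $2M_{\Lambda+1}+1$ players have $H_i\ge2^{\Lambda+1}\kappa$. Hence

$$H\le2M_{\Lambda+1}+1+2^{\Lambda+1}\kappa<2^{\Lambda+6}\kappa,$$

and $M_l=0$ for $l\ge\Lambda+6$. If $\Lambda=-1$, then $\kappa^2/3\le5M_0<40k$, which fails for large $\kappa$. Thus $\Lambda\ge0$. Since the $M_l$ are nonincreasing,

$$\sum_{l=0}^{\Lambda}M_l\ge\kappa^2/18.\tag{A.8}$$

Also $2^\Lambda\le H/\kappa\le\kappa+3$, so $\Lambda\le k$. Set $\delta_l=2^{-l}/4$.

*Step 1: equalize the remainders.* Present a good worth $1/\alpha_i-1$ to each $i\in I$. Every member of $I$ now has remainder one. Call her *$l$-poor* if she gained at most $8\delta_l/\kappa$.

A player with share $p_i$ who is not $l$-poor has $\alpha_i<2^{l-1}\kappa p_i$. The $\alpha_i$ of these players therefore sum to less than $2^{l-1}\kappa$. If fewer than $M_l$ players were $l$-poor, that sum would be at least the tail of $I$ starting at its $M_l$th member, contradicting (A.7). So at least $M_l$ players are $l$-poor.

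The $l$-poor sets are nested. We can therefore form $k$ disjoint cohorts, where cohort $h$ consists of sets $Q_{h,\Lambda}\subseteq\dots\subseteq Q_{h,0}$. The set $Q_{h,l}$ has $n_l=\lfloor M_l/k\rfloor$ members, all $l$-poor. Note that $n_l\ge8\cdot2^\Lambda$ and $kn_l\ge M_l/2$.

*Step 2: make the scales compete.* Present goods numbered $1,\dots,k+\Lambda$. Cohort $h\in\{1,\dots,k\}$ takes part at level $l$ in good $h+\Lambda-l$, for $l=\Lambda,\dots,0$. Its *active* members are those of $Q_{h,l}$ who have not yet retired, and they value that good at $\delta_l$. After the good is allocated, retire the $2^l$ active members with the smallest cumulative gain in Step 2. The number of active members is at least $n_l-2^{\Lambda+1}\ge n_l/2\ge2^l$. No player's total value in this step exceeds $1/2$.

Let $D_l$ be the set of $k2^l$ players retired at level $l$. Let $\pi_l$ be the total share given to participants at level $l$, so $\sum_l\pi_l\le2k$. In each cohort, the retired players gained no more on average than the active ones. The average Step 2 gain in $D_j$ is therefore at most

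$$\frac2{kn_j}\sum_{l\ge j}\delta_l\pi_l\le\delta_jG_j,\qquad\text{where } G_j=\frac4{M_j}\sum_{l=j}^{\Lambda}2^{j-l}\pi_l.$$

We have $\sum_{j\le\Lambda}M_jG_j\le8\sum_l\pi_l\le32\kappa$. By (A.8), some $j$ has $G_j\le576/\kappa$. Fix this $j$.

*Step 3: use up the remainders in $D_j$.* Present a good valued only by $D_j$, worth to each member her remainder minus $\delta_j$. The average gain in $D_j$ is at most $1/(k2^j)\le4\delta_j/\kappa$.

From each cohort, choose the member of $D_j$ with the smallest gain in Steps 2 and 3 combined. These $k$ players form a set $K$. Their average gain in the two steps is at most $580\delta_j/\kappa$.

*Step 4: reveal $K$.* Present a good worth $\delta_j$ to each member of $K$, which exhausts their remainders. Every other member of $I$ receives her remainder, which is at least $\delta_j$, as a private good. The resulting instance has $\bar u=\hat u$.

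Members of $K$ gained at most $8\delta_j/\kappa$ each in Step 1, and at most $\delta_j/\kappa$ on average in Step 4. Hence one of them receives at most $589\delta_j/\kappa$ in total.

A planner can give good $h+\Lambda-j$ of Step 2 to the member of $K$ in cohort $h$. These goods are distinct, so every member of $I$ then receives at least $\delta_j$. By (∗), $C^{\rm seq}\ge\kappa/1178$. ∎
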